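# Fuzzy $k$-Means is Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard $k$-means problem is NP-complete. For its standard soft relaxation, fuzzy $k$-means, both hardness and membership in NP have been posed as open problems. We prove that, for every fixed rational fuzzifier $\alpha>1$, deciding whether a dataset has a fuzzy clustering of cost below a given threshold is complete for $\exists\mathbb R$, the existential theory of the reals. The problem is thus as hard as solving arbitrary systems of real polynomial equations, and it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. This holds for unweighted points with polynomially bounded integer coordinates. It is at least as hard to decide whether a given fixed point of the Lloyd-type algorithm can be improved, even locally. Finally, in contrast to hard $k$-means, the problem stays $\exists\mathbb R$-hard given unlimited membership and similarity queries to an optimal clustering, answered to exponentially many bits.

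## 1 Introduction

The exact complexity of $k$-means clustering is well understood. The problem is NP-hard [3], and it lies in NP because a partition of the data determines the best centers. For the same reason, an expert who answers same-cluster queries [4] about an optimal clustering reveals the optimum after at most $nk$ questions, where $n$ is the number of points.

Fuzzy $k$-means, also called fuzzy $c$-means, lets each point divide its membership among the clusters [5, 10]. It has been in use for fifty years, but its complexity has remained unclassified. Blömer, Brauer and Bujna [7] observed that no hardness result was known, and that it was not even known whether the problem lies in NP. Huleihel, Mazumdar and Pal [11] introduced membership and similarity queries to get around its conjectured hardness. They listed membership in NP, and computational lower bounds, as open problems.

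### 1.1 Discrete vs. Real Certificates

A fuzzy clustering is described by real numbers, which in general cannot be expressed by radicals [7]. This alone says little about complexity, since a short approximation might still serve as a certificate. The class $\exists\mathbb R$ captures the full difficulty of real certificates. It consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [9], and the first inclusion is widely believed to be strict.

Proofs of $\exists\mathbb R$-hardness usually combine gadgets that enforce equations exactly. Fuzzy $k$-means resists this approach, because every center interacts with essentially every point. Moving gadgets apart makes their interactions exponentially small at best, while the answer may depend on doubly exponentially small quantities.

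### 1.2 Our Contributions and Techniques

We prove that fuzzy $k$-means is $\exists\mathbb R$-complete for every rational fuzzifier, including the usual choice $\alpha=2$ (Theorem 1). This covers the question "is there a clustering of cost less than $T$?" and the question "is there a clustering with $k$ distinct centers and cost at most $T$?". We also show that finite-precision queries do not remove the hardness, and that rational certificates can require exponentially many bits (Theorem 3).

These results follow from an embedding theorem (Theorem 2). Given a quartic form $P$ from a suitable class, we build a dataset with an explicit fixed point of the Lloyd-type algorithm. After the nondegenerate directions are minimized out, the leading Taylor term of the objective at this point is *exactly* a positive multiple of $P$. The next term is positive, and all distant solutions are worse. Hence the fixed point is optimal if and only if $P\ge0$.

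The variables of $P$ describe how pairs of coincident centers split apart. Its coefficients are written into the fourth moments of the data. Unwanted interactions then have to be cancelled only up to order four, and this can be done exactly by linear algebra.

### 1.3 Related Work

The closest works are [7], which gives approximation schemes for fixed $k$, and [11], which approximates a target clustering from queries. Both seek approximations, so our results do not conflict with them. Brauer [8] proved PLS-completeness of a swap heuristic for a discrete variant. Second-order optimality tests for fixed points appear in [13]. Elsewhere in learning, $\exists\mathbb R$-hardness is known for training neural networks [2], and has been studied for a different, continuous notion of clustering [15].

We borrow several ideas. The use of a quartic form to prove hardness of local optimality is due to Murty and Kabadi [16]. Bläser, Dutta and Jindal [6] proved that negativity of biquadratic forms is $\exists\mathbb R$-complete. Our Lemma 1 is a variant of that result, and uses the repeated-squaring inequality of Schaefer and Štefankovič [18, Lemma 2.7]. The splitting of coincident centers at a critical covariance is familiar from [17, 19]. Our decomposition of the objective into a potential and a convex remainder parallels Lindsay's analysis of mixture likelihoods [14].

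### 1.4 Organization

Section 2 formulates the problems. Section 3 states the results and sketches the main argument. Section 4 contains the proofs, and Section 5 lists open questions. Two lemmas are proved in the appendices.

## 2 Model Formulation and Background

### 2.1 The Optimization Problem

Fix a rational $\alpha>1$ with denominator $\nu$, and put $s=1/(\alpha-1)$. We write $|\cdot|$ for the Euclidean norm and $(s)_l=s(s+1)\cdots(s+l-1)$.

**Definition 1 (Fuzzy $k$-means).** Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb Q^d$. A *clustering* $\mathcal P=(\mu,\mathsf U)$ consists of centers $\mu_1,\dots,\mu_k\in\mathbb R^d$ and a matrix $\mathsf U\in[0,1]^{n\times k}$ whose rows sum to one. Its *cost* is $\sum_{i,j}\mathsf U_{ij}^\alpha|x_i-\mu_j|^2$. The minimum cost is denoted by $\mathsf{OPT}$.

The minimum is attained, since centers can be restricted to the convex hull of $\mathcal X$. The best memberships for given centers, and the best centers for given memberships, are

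$$
\mathsf U_{ij}=\frac{|x_i-\mu_j|^{-2s}}{\sum_l|x_i-\mu_l|^{-2s}},\qquad
\mu_j=\frac{\sum_i\mathsf U_{ij}^\alpha x_i}{\sum_i\mathsf U_{ij}^\alpha},\tag{1}
$$

and they are unique whenever these expressions are defined [5]. The Lloyd-type algorithm alternates the two updates. A *fixed point* is a clustering satisfying both. With the best memberships, the point $x_i$ pays

$$
\Big(\sum_j|x_i-\mu_j|^{-2s}\Big)^{-1/s}.\tag{2}
$$

Some definitions also require $0<\sum_i\mathsf U_{ij}<n$. For $n>k\ge2$ the best memberships satisfy this automatically.

### 2.2 Domain Expert/Oracle

The oracles of [11] return a membership $\mathsf U_{ij}$, a pairwise similarity $\sum_j\mathsf U_{ij}\mathsf U_{i'j}$, or a triplet similarity $\sum_j\mathsf U_{ij}\mathsf U_{i'j}\mathsf U_{i''j}$. A *$b$-bit oracle* for a clustering may return any number within $2^{-b}$ of the true value.

### 2.3 Decision Problems

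A threshold $T\ge0$ is specified by the rational number $T^\nu$. For integer $\alpha$, it is simply a rational number. We study four problems.

- **Threshold.** Given $\mathcal X,k,T$, is $\mathsf{OPT}<T$?
- **Distinct Centers.** Given $\mathcal X,k,T$, is there a clustering with $k$ distinct centers and cost at most $T$?
- **Improvement.** Given $\mathcal X$ and a rational clustering, is there a cheaper clustering with the same $k$?
- **Local Improvement.** Given the same input, are there cheaper clusterings arbitrarily close to the given one?

We use two published results.

**Fact 1** (Abrahamsen, Adamaszek and Miltzow [1]). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Fact 2** (Jeronimo, Perrucci and Tsigaridas [12, Theorem 1], special case). Let $g$ be an integer polynomial of degree at most $4$ in $\ell\ge2$ variables, with coefficients bounded in absolute value by $H\ge6\ell$. If the minimum of $g$ on $[-5,5]^\ell$ is positive, then it is at least $(16H4^\ell)^{-\ell8^\ell}$.

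**Definition 2.** A *block quartic* is a form
$$P(u)=\sum_{a}P_a(u_a)+\sum_{a<b}P_{ab}(u_a,u_b),\qquad u=(u_1,\dots,u_m)\in(\mathbb R^2)^m,$$
where $P_a$ is a quartic form and $P_{ab}$ is a quadratic form in each of its arguments. Its *negativity* is $\theta(P)=\max\{0,-\min_{|u|=1}P(u)\}$.

A *square system* has variables $x_1,\dots,x_\ell$ and at most $2\ell$ equations, and all its real solutions lie in $[-4,4]^\ell$. Each equation sets to zero an integer combination of the monomials $1,x_a,x_a^2$, with coefficients of total absolute value at most $10$. The following lemma is proved in Appendix A.

**Lemma 1.** Given a square system and an integer $R\ge0$, put $m=2(\ell+R+1)$ and $\epsilon=4^{-2^R}$. In time polynomial in $m$ one can construct a block quartic $P$, with $m$ blocks and integer coefficients of size $O(m)$, such that:

(a) $\theta(P)\le4\epsilon^2$.

(b) If the system is solvable, then $\theta(P)\ge\epsilon^2/(17m)^2$.

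(c) If $\theta(P)>0$, then some point of $[-5,5]^\ell$ satisfies every equation with error at most $\epsilon/10$.

## 3 Reductions and Theoretical Guarantees

### 3.1 Completeness

**Theorem 1.** For every fixed rational $\alpha>1$, the problems Threshold, Distinct Centers and Improvement are $\exists\mathbb R$-complete, and Local Improvement is $\exists\mathbb R$-hard. Hardness holds for distinct unweighted points with integer coordinates bounded by a polynomial in $n$. In the last two problems, the given clustering may be taken to be a fixed point.

### 3.2 The Embedding Theorem

**Theorem 2.** Let $P$ be a block quartic with $m\ge m_0(\alpha)$ blocks and integer coefficients of absolute value at most $m^2$. Put $\theta=\theta(P)$. In time $m^{O(1)}$ one can construct a set $\mathcal X$ of integer points with coordinates of size $m^{O(1)}$, an integer $k$, a rational fixed point $\mathcal P^0$, and its cost $T$, with $T^\nu$ rational. Some centers of $\mathcal P^0$ coincide, and all are at distance at least $1$ from $\mathcal X$. Moreover:

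(a) If $\theta=0$, then $\mathcal P^0$ is the unique optimal clustering, up to relabeling.

(b) If $\theta>0$, then $\mathcal P^0$ is not a local minimum.

(c) $m^{-O(1)}\theta^3\le T-\mathsf{OPT}\le m^{O(1)}\theta^3$.

(d) After relabeling, the centers of every optimal clustering are within $m^{O(1)}\sqrt\theta$ of those of $\mathcal P^0$.

*Proof Sketch of Theorem 2.* The data form well-separated clouds, which we call sites. Each block $u_a$ has an *active* site holding two coincident centers. A constant number of *background* sites hold all other centers, and these dominate the sum in (2).

As a result, each center sees a fixed potential $\Psi$, and the active centers interact only weakly. We choose the clouds so that, near an active site, $\Psi$ grows roughly like $|t|^6$ along one plane and quadratically across it. The pair can then split along that plane, by $\pm u_a$, at no second-order cost.

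The fourth-order cost of splitting is an affine function of the fourth moments of the clouds, and we solve for moments that make it $\eta P(u)$, with $\eta>0$. A convexity argument shows that any solution of cost at most $T$ has the intended number of centers at every site. For such solutions the normalized excess cost is at least $\eta P(u)$ plus a positive multiple of $|u|^6$. ∎

### 3.3 Queries and Precision

**Theorem 3.** There is $c=c(\alpha)>0$ such that Threshold remains $\exists\mathbb R$-hard when the input includes a rational clustering that agrees with every optimal clustering, after relabeling, to within $2^{-2^{n^c}}$ in all centers, memberships and similarities. Furthermore:

(a) Unless $\mathrm P=\exists\mathbb R$, no deterministic polynomial-time algorithm solves Threshold given a $2^{n^c}$-bit oracle for an optimal clustering.

(b) For integer $\alpha$, there are yes-instances of size $n^{O(1)}$ on which every rational clustering of cost less than $T$ needs $2^{n^{\Omega(1)}}$ bits.

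For the non-strict threshold with repeated centers allowed, we obtain only NP-hardness.

**Corollary 4.** Deciding whether $\mathsf{OPT}\le T$ for a rational $T$ is strongly NP-hard. Fuzzy $k$-means has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

## 4 Proofs

### 4.1 Proof of Theorem 2

The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\alpha$. We write $X\lesssim Y$ for $|X|\le Cm^CY$, and $o(1)$ refers to $m\to\infty$.

The construction has one large parameter $L\ge m^{C_0}$. The constant $C_0$ is fixed last, so that each of the finitely many estimates of the form $X\lesssim L^{-1/3}$ below gives $X=o(m^{-2})$. Only $m_0$ and the bounds written $m^{\pm O(1)}$ depend on $C_0$.

#### 4.1.1 The Construction

We first define a weighted model, which Lemma 7 turns into a dataset.

**Multiplicities.** Put

$$
B=2^\nu,\quad r=(1+(B-1)m^{C_0})^\nu,\quad L=Br,\quad
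\Delta=L^{\alpha-1},\quad\delta=\Delta^{-s-1}=\frac1{L\Delta}.
$$

Since $r$ and $L$ are $\nu$-th powers, $\Delta$ and $r^\alpha$ are integers. There are $N=m+B$ sites. The sites $a\le m$ are *active* and have $k_a=2$. The other sites are *background* sites and have

$$
k_a=M=\frac{2(r-1)m+2r(L-1)}{B-1}.
$$

This is an integer because $r\equiv L\equiv1\pmod{B-1}$. Let $k=\sum_ak_a=\Theta(L^2)$. Set $D_{aa}=1$ and $D_{ab}=\Delta$ for $a\ne b$, and define

$$
V_a=\sum_bk_bD_{ab}^{-s}=k_a+\frac{k-k_a}{L}.
$$

Active sites have $V_a=V_1=\Theta(L)$. Background sites have $V_a=rV_1=\Theta(L^2)$, since for them
$$L(V_a-rV_1)=M(B-1)-2(r-1)m-2r(L-1)=0.$$

**Positions.** Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put

$$
S=1+(N-1)\delta,\quad\lambda^2=\frac{(\Delta-1)S}{2(1-\delta)},\quad
p_a=\lambda e_a,\quad o_b=\frac1S\Big(p_b+\delta\sum_{a\ne b}p_a\Big).
$$

Then $|o_b-p_b|\lesssim\delta\sqrt\Delta\le1/L$. With $H=1-|o_b-p_b|^2$, which does not depend on $b$, we have

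$$
H+|o_b-p_a|^2=D_{ab},\qquad\sum_aD_{ab}^{-s-1}(o_b-p_a)=0.\tag{3}
$$

**Clouds.** The basic cloud is supplied by the next lemma, which is proved in Appendix B. Let $\gamma_l=(1/2)_l/(s+1)_l$, so that $\gamma_1=\frac1{2(s+1)}$ and $\gamma_2=\frac3{4(s+1)(s+2)}$.

**Lemma 2 (A flat cloud).** There is a law $\mathcal D_0$, invariant under $\xi\mapsto-\xi$, with rational probabilities and finite support in $\{\xi\in\mathbb Q^2:|\xi|^2\le3/(s+3)\}$, such that:

(a) $\mathbb E(\xi\cdot t)^2=\gamma_1|t|^2$ and $\mathbb E(\xi\cdot t)^4=\gamma_2|t|^4$.

(b) No nonzero even polynomial of degree at most $4$ vanishes on the support.

(c) The function $\Psi^0(t,x)=1-\mathbb E(1+x^2-2\xi\cdot t)^{-s}$ is at least $c\min(1,x^6)$ for $x\ge|t|$. The Taylor series of $\Psi^0(t,|t|)$ begins with a positive definite form of degree six.

We adjust moments by *reweighting*. Let $\mathcal F$ be a space spanned by finitely many monomials, including $1$, whose Gram matrix under a compactly supported law is invertible. Any sufficiently small change in the moments of the nonconstant monomials is realized by a density $1+f$ with $f\in\mathcal F$. The coefficients of $f$ are obtained by applying the inverse Gram matrix to the desired change.

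Fix a rational $\kappa>0$ with $3(1+\kappa^2)/(s+3)<1$. Start with independent $\xi,\xi'$ such that $\xi$ and $\xi'/\kappa$ have law $\mathcal D_0$. Let $\mathcal F$ consist of the polynomials of degree at most $4$ that are even in $\xi$ and even in $\xi'$. Lemma 2(b), applied in each variable, shows that the Gram matrix is invertible. Put

$$
\sigma'=\kappa^2\gamma_1,\qquad\sigma=\gamma_1S-\sigma'\delta/\Delta.
$$

Let $A_a$ be small quartic forms and $A_{ab}$ small biquadratic forms, to be chosen in Lemma 3. For active sites $a\ne b$, reweighting gives a law $\mathcal D_{ab}$ with

$$
\begin{gathered}
\mathbb E(\xi\cdot t)^2=\sigma|t|^2,\qquad
\mathbb E(\xi\cdot t)^4=\gamma_2|t|^4+A_a(t),\\
\mathbb E(\xi\cdot t)^2(\xi'\cdot t')^2=\sigma\sigma'|t|^2|t'|^2+A_{ab}(t,t'),
\end{gathered}\tag{4}
$$

and with the second and fourth moments of $\xi'$ unchanged.

We now define a law $\mathcal D_a$ of $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^2)^m$ for each site, with expectation $\mathbb E_a$. At a background site, $\xi=0$. At an active site $a$, choose an active $b\ne a$ uniformly, draw $(\xi_a,\xi_b)$ from $\mathcal D_{ab}$, and set the other blocks to zero.

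Each $\mathcal D_a$ is invariant under changing the sign of any one block. Also $\mathbb E_a(\xi_b\cdot t)^2=\sigma_{ab}|t|^2$, where $\sigma_{ab}$ is $\sigma$ if $a=b$, is $\sigma'/(m-1)$ for other active $a$, and is $0$ for background $a$.

**The objective.** For $y\in\mathbb R^N\times\mathbb R^{2m}$ let

$$
q_{a,\xi}(y)=|y-(p_a,\xi)|^2+H-|\xi|^2 .
$$

On the supports, $H-|\xi|^2\ge h_0^2$ for a constant $h_0>0$. The model cost of $k$ centers is

$$
F(\mu)=\sum_aV_a^\alpha\,\mathbb E_a\Big(\sum_jq_{a,\xi}(\mu_j)^{-s}\Big)^{-1/s}.
$$

Identify $o_b$ with $(o_b,0)$. The configuration $\mu^0$ places $k_b$ centers at each $o_b$. For $y=(v,\tau)$, (3) gives

$$
q_{a,\xi}(o_b+y)=D_{ab}+2(o_b-p_a)\cdot v-2\xi\cdot\tau+|y|^2.\tag{5}
$$

In particular $F(\mu^0)=\sum_aV_a$. Since $q\ge h_0^2$, $|\nabla q|\le2\sqrt q$ and $\nabla^2q=2I$, each derivative of $q^{-s}$ of order at most $8$ has operator norm at most $Cq^{-s}$. Therefore

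$$
\|\nabla^lq_{a,\xi}^{-s}(o_b+y)\|\le CD_{ab}^{-s}\qquad(|y|\le1,\ 0\le l\le8).\tag{6}
$$

Define

$$
\begin{gathered}
g_a=\mathbb E_aq_{a,\xi}^{-s},\qquad\Psi=1+\frac{N-1}L-\sum_ag_a,\\
Z_a=\sum_jq_{a,\xi}(\mu_j)^{-s}-V_a,\qquad\phi(z)=s\big((1+z)^{-1/s}-1\big)+z.
\end{gathered}
$$

The function $\phi$ is convex and nonnegative, and $\phi(z)=\frac\alpha2z^2+O(|z|^3)$ near zero. Using $\sum_aV_a=k(1+(N-1)/L)$, we obtain the exact decomposition

$$
\mathcal E(\mu):=s\big(F(\mu)-F(\mu^0)\big)=\sum_j\Psi(\mu_j)+\sum_aV_a\,\mathbb E_a\phi(Z_a/V_a).\tag{7}
$$

#### 4.1.2 The Fourth-Order Term

**One center.** By (3) and (5), $\Psi$ and its gradient vanish at $o_b$. The quadratic part of $\Psi(o_b+y)$ is

$$
sS|y|^2-2(s)_2\sum_aD_{ab}^{-s-2}\Big(((o_b-p_a)\cdot v)^2+\sum_{b'\le m}\sigma_{ab'}|\tau_{b'}|^2\Big).\tag{8}
$$

For active $b$, write $y=(t,z)$, where $t=\tau_b$ and $z$ collects the other coordinates. For background $b$, let $z=y$ and read $t$ as $0$. The choice of $\sigma$ makes the coefficient of $|t|^2$ in (8) vanish. Thus (8) equals $z^{\mathsf T}K_bz$, where $K_b=sI+o(1)$ in operator norm and $K_b$ has no entries linking $v$ with $\tau$.

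Let $b$ be active. By the sign symmetries, the terms that are quadratic in $t$ and linear in $z$ add up to $|t|^2\chi_b\cdot v$, where

$$
\chi_b=\sum_a\big(4(s)_3\sigma_{ab}D_{ab}^{-s-3}-2(s)_2D_{ab}^{-s-2}\big)(o_b-p_a).
$$

The quartic term in $t$ alone is

$$
-\sum_a\Big(\tfrac12(s)_2D_{ab}^{-s-2}|t|^4-2(s)_3\sigma_{ab}D_{ab}^{-s-3}|t|^4+\tfrac23(s)_4D_{ab}^{-s-4}\,\mathbb E_a(\xi_b\cdot t)^4\Big).
$$

Let $\zeta_b=-\frac12K_b^{-1}\chi_b\in\mathbb R^N$, and note that $|\chi_b|,|\zeta_b|\lesssim\delta\sqrt\Delta$. From now on we describe a center near $o_b$ by coordinates $(t,w)$, where

$$
z=|t|^2\zeta_b+w.
$$

At background sites, $w=z$. This substitution completes the square: the terms listed so far add up to $\psi_b(t)+w^{\mathsf T}K_bw$, with

$$
\psi_b(t)=-\tfrac23(s)_4A_b(t)+\psi_0|t|^4.\tag{9}
$$

The number $\psi_0$ does not depend on the forms $A$. It satisfies $\psi_0\lesssim\delta$, because $\frac12(s)_2-2(s)_3\gamma_1+\frac23(s)_4\gamma_2=0$. At background sites we set $\psi_b=0$.

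**All centers.** Suppose that $k_b$ centers lie near each $o_b$, and let $b(j)$ be the site of center $j$. Write the $t$-coordinates of the two centers at an active site as $\bar t_b\pm u_b$, and let $w=(w_j)_{j\le k}$. Give $u$ weight one, and give $\bar t$ and $w$ weight two.

The terms of weight one in $Z_a$ cancel within each pair. By (5), the part of weight two is $Z_a^{(2)}=Z_a^{\rm odd}+Z_a^{\rm var}+Z_a^{\rm mean}$, where

$$
\begin{aligned}
Z_a^{\rm odd}&=2s\sum_jD_{a,b(j)}^{-s-1}\,\xi\cdot\tau^{(j)},\\
Z_a^{\rm var}&=4(s)_2\sum_{b\le m}D_{ab}^{-s-2}\big((\xi_b\cdot u_b)^2-\sigma_{ab}|u_b|^2\big),\\
Z_a^{\rm mean}&=\sum_{b\le m}\Gamma_{ab}|u_b|^2+\sum_j\beta_{a,b(j)}\cdot w_j.
\end{aligned}
$$

Here $\tau^{(j)}$ is the $\mathbb R^{2m}$-component of $\mu_j$, so $u$ cancels from the first line, and

$$
\beta_{ab}=-2sD_{ab}^{-s-1}(o_b-p_a),\qquad
\Gamma_{ab}=-2sD_{ab}^{-s-1}+4(s)_2\sigma_{ab}D_{ab}^{-s-2}+2\beta_{ab}\cdot\zeta_b.
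$$

We have $|\beta_{ab}|\lesssim\delta\sqrt\Delta$ and $\Gamma_{ab}\lesssim\delta$. For $a=b$, the last bound uses $4(s)_2\gamma_1=2s$.

As functions of $\xi$, the three parts are respectively odd, even with mean zero, and constant. They are therefore orthogonal under $\mathcal D_a$. The part of (7) of weight four is

$$
\mathcal E^{(4)}=2\sum_{b\le m}\psi_b(u_b)+\sum_jw_j^{\mathsf T}K_{b(j)}w_j+\sum_a\frac\alpha{2V_a}\mathbb E_a\big(Z_a^{(2)}\big)^2.
$$

Call an array of rationals *tame* if it has a common denominator of size $m^{O(1)}$, with numerators of size $m^{O(1)}$.

**Lemma 3 (Prescribing the quartic).** Let $\eta=\delta^2/L$. In polynomial time one can compute forms $A_a,A_{ab}$, whose coefficients are $\lesssim1/L$ and form a tame array, such that

$$
\mathcal E^{(4)}=\eta P(u)+\mathcal H\big(\bar t,\,w-w^*(u)\big).
$$

Here $\mathcal H$ is a quadratic form with $\mathcal H(\bar t,w)\ge c(|\bar t|^2/L+|w|^2)$. The vector $w^*_j(u)$ is the same for all centers $j$ at one site, and $|w^*(u)|\lesssim|u|^2/L$.

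*Proof.* For fixed $u$, the function $\mathcal E^{(4)}$ is a quadratic polynomial in $(\bar t,w)$. Let $\mathcal H$ be its homogeneous quadratic part. Distinct blocks of $\xi$ are uncorrelated, so for active $a$,

$$
\mathbb E_a(Z_a^{\rm odd})^2\ge4s^2\sigma\Big|2\bar t_a+\delta\sum_{j:\,b(j)\ne a}\tau^{(j)}_a\Big|^2.
$$

The vectors in the last sum are components of $w$, and $\delta^2k=O(1)$. By Cauchy–Schwarz,
$$|\bar t|^2\le C\sum_{a\le m}\mathbb E_a(Z_a^{\rm odd})^2+C|w|^2.$$
This proves the bound on $\mathcal H$.

*Minimizing over $\bar t$ and $w$.* The variable $u$ is coupled to $(\bar t,w)$ only through $Z^{\rm mean}$. Hence the unique minimizer has $\bar t=0$ and $w=w^*(u)$, with each $w_j^*$ in $\mathbb R^N$. By symmetry, $w^*_j$ is constant on each site.

For positive definite $K$ and $E$, the minimum over $w$ of $w^{\mathsf T}Kw+(h+Jw)^{\mathsf T}E(h+Jw)$ is $h^{\mathsf T}(E^{-1}+JK^{-1}J^{\mathsf T})^{-1}h$. So, with $\mathbf y=(|u_b|^2)_{b\le m}$, the minimum of $\mathcal E^{(4)}$ is the block quartic

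$$
Q(u)=2\sum_{b\le m}\psi_b(u_b)+\frac\alpha{2V_1}\sum_{a\le m}\mathbb E_a(Z_a^{\rm var})^2+\mathbf y^{\mathsf T}\Gamma^{\mathsf T}\Sigma^{-1}\Gamma\mathbf y,\tag{10}
$$

where
$$\Sigma_{aa'}=\frac{2V_a}\alpha\mathbf 1_{a=a'}+\sum_bk_b\,\beta_{ab}^{\mathsf T}K_b^{-1}\beta_{a'b}.$$
Since $\Sigma\succeq cLI$, the entries of $\Gamma^{\mathsf T}\Sigma^{-1}\Gamma$ are $\lesssim\delta^2/L$. The last term of (10) is at least $c|w^*|^2$, which gives the bound on $w^*$.

*Solving for the moments.* By (4), for active $a$,

$$
\begin{aligned}
\frac{\mathbb E_a(Z_a^{\rm var})^2}{16(s)_2^2}={}&(\gamma_2-\sigma^2)|u_a|^4+A_a(u_a)+\frac{2\delta}{\Delta(m-1)}\sum_{b\ne a}A_{ab}(u_a,u_b)\\
&+\frac{\delta^2}{\Delta^2}\operatorname{Var}_a\Big(\sum_{b\ne a}(\xi_b\cdot u_b)^2\Big).
\end{aligned}
$$

The last variance does not depend on the forms $A$, and neither do $\Gamma$ and $\Sigma$. Together with (9), this gives

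$$
Q=Q^0+\pi_1\sum_aA_a(u_a)+\pi_2\sum_{a\ne b}A_{ab}(u_a,u_b),
$$

where $Q^0$ does not depend on the forms $A$, and

$$
\pi_1=-\tfrac43(s)_4+\frac{8\alpha(s)_2^2}{V_1}=-\Theta(1),\qquad
\pi_2=\frac{16\alpha(s)_2^2\,\delta}{V_1\Delta(m-1)}=\Theta(\delta^2/m).
$$

The coefficients of the one-block parts $Q^0_a$ are $\lesssim1/L$. Those of the two-block parts $Q^0_{ab}$ are $\lesssim\delta^2/L$. Set

$$
A_a=\frac{\eta P_a-Q_a^0}{\pi_1},\qquad
A_{ab}=\frac{\eta P_{ab}-Q^0_{ab}}{\pi_2}\ \ (a<b),\qquad A_{ab}=0\ \ (a>b).
$$

All coefficients are $\lesssim1/L$, so the laws in (4) exist, and $Q=\eta P$.

*Tameness.* A bounded number of sums, matrix or tensor products, and reciprocals of nonzero scalars preserves tameness. So does inverting a nonsingular symmetric matrix with boundedly many distinct eigenvalues. Indeed, after clearing denominators, its minimal polynomial has bounded degree and integer coefficients of size $m^{O(1)}$. The inverse is then an integer polynomial in the matrix divided by the constant term.

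The $\mathbb R^N$-blocks of the $K_b$ are permuted copies of one tame matrix. It commutes with all permutations fixing one index, so it has at most three distinct eigenvalues. The matrix $\Sigma$ commutes with permutations of the active sites and of the background sites, so it has at most four. Finally, $\beta,\chi,\zeta$ are $\lambda$ times tame arrays, they enter $Q^0$ in pairs, and $\lambda^2$ is tame. Hence $Q^0$ and the forms $A$ are tame. ∎

The forms $A$ are now fixed.

#### 4.1.3 Auxiliary Lemmata

**Lemma 4 (The potential).** There is a constant $\rho\in(0,1)$ with the following properties.

(a) Within distance $\rho$ of $o_b$,
$$\Psi=\psi_b(t)+w^{\mathsf T}K_bw+\Theta(|t|^6)+O\big((|t|^2+|w|)|w|^2\big),$$
where the $\Theta$-term lies between $c|t|^6$ and $C|t|^6$.

(b) In the same ball, $\Psi\ge c(|t|^6+|w|^2)-\vartheta$, where $\vartheta\lesssim L^{-3}$ at active sites and $\vartheta=0$ at background sites.

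(c) Outside these $N$ balls, $\Psi\ge c$.

*Proof.* (a) Let $f(t,w)$ denote $\Psi$ in the coordinates $(t,w)$. It is even in $t$. By (6), its derivatives up to order $8$ are bounded by constants near zero. The expansion leading to (9) gives

$$
\begin{gathered}
f(t,0)=\psi_b(t)+f_6(t)+O(|t|^8),\\
\nabla_wf(t,0)=O(|t|^4),\qquad\nabla_w^2f(t,0)=2K_b+O(|t|^2),
\end{gathered}
$$

where $f_6$ is a form of degree six.

At an active site, $f_6$ differs by $o(1)$ from the positive definite form in Lemma 2(c). Indeed, the other sites contribute $O(N/L)$, the vectors $o_b-p_b$ and $\zeta_b$ are $o(1)$, and the law of $\xi_b$ under $\mathcal D_b$ has density $1+o(1)$ with respect to $\mathcal D_0$. Now apply Taylor's theorem in $w$, and use $|t|^4|w|\le\varepsilon|t|^6+\varepsilon^{-1}|t|^2|w|^2$ with a small constant $\varepsilon$.

(b) For small $\rho$, the error in (a) is absorbed by $w^{\mathsf T}K_bw$. By (9) and Lemma 3, $\psi_b(t)\lesssim|t|^4/L$. Young's inequality bounds this by a small multiple of $|t|^6$ plus a quantity $\lesssim L^{-3}$.

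(c) We have $g_a\le C/L$ unless the $\mathbb R^N$-component of the argument is within $\lambda/2$ of $p_a$. This happens for at most one $a$. So at every point, $\Psi\ge1-g_b-o(1)$ for some $b$. Write the point as $o_b+y$, with $|y|\ge\rho$.

Suppose that $b$ is active. Both $q_{b,\xi}(o_b+y)$ and $1+|y|^2-2\xi_b\cdot\tau_b$ are at least $c(1+|y|^2)$. By (5), their expected absolute difference is at most
$$2|y|\Big(|o_b-p_b|+\sqrt{\sigma'/(m-1)}\Big).$$
Thus $1-g_b=\Psi^0(\tau_b,|y|)+o(1)$ uniformly in $y$, and Lemma 2(c) applies. If $b$ is a background site, then $1-g_b=1-(1+|y|^2)^{-s}+o(1)$. ∎

The next lemma excludes all distant solutions.

**Lemma 5 (Allocation of centers).** If $\mathcal E(\mu)\le0$, then exactly $k_b$ centers lie within distance $\rho$ of each $o_b$, and $|u|+|\bar t|+|w|\le L^{-1/3}$.

*Proof.* Let $n_b$ count the centers in the ball around $o_b$, and put $\Lambda=1+\max_b|n_b-k_b|$. At most $2m\Lambda$ centers lie in active balls, and only these can have $\Psi<0$. By (7) and Lemma 4,

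$$
\sum_j|\Psi(\mu_j)|+\sum_{j\text{ in a ball}}(|t_j|^6+|w_j|^2)+\sum_aV_a\mathbb E_a\phi(Z_a/V_a)\lesssim\Lambda L^{-3}.\tag{11}
$$

Since $\Lambda\le k+1$, the right side is $O(1/L)$. By Lemma 4(c), every center lies in a ball. Jensen's inequality, with $\phi(z)\ge c\min(z^2,1)$, also gives

$$
(\mathbb E_aZ_a)^2\lesssim V_a\Lambda L^{-3}\lesssim\Lambda/L.\tag{12}
$$

Let center $j$ lie at distance $d_j\le\rho$ from $o_b$. By (6), $|g_a(\mu_j)-1/L|\le Cd_j/L$ for $a\ne b$. The definition of $\Psi$ then gives $|g_b(\mu_j)-1|\le|\Psi(\mu_j)|+CNd_j/L$. Background centers have $d_j=|w_j|$, so by (11),
$$\sum_jd_j\le2m\Lambda+\sqrt k\,|w|\lesssim\Lambda.$$

Hence, up to an error $\lesssim\Lambda/L$, the mean $\mathbb E_aZ_a$ equals

$$
\sum_b(n_b-k_b)D_{ab}^{-s}=(1-1/L)(n_a-k_a),
$$

where we used $\sum_b(n_b-k_b)=0$. Comparing with (12) yields $\Lambda-1\lesssim\Lambda L^{-1/2}$. As $\Lambda$ is an integer, $\Lambda=1$. Now (11) gives $|u|+|\bar t|+|w|\lesssim L^{-1/2}$, which implies the claim. ∎

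**Lemma 6 (The remainder).** Suppose that $k_b$ centers lie near each $o_b$, with $|u|+|\bar t|+|w|\le L^{-1/3}$. Put $w'=w-w^*(u)$ and $\omega=(|\bar t|^2/L+|w'|^2)^{1/2}$. Then

$$
\mathcal E\ge\eta P(u)+cm^{-2}(|u|^6+\omega^2).\tag{13}
$$

If $\omega=0$, then also

$$
\mathcal E\le\eta P(u)+C|u|^6.\tag{14}
$$

*Proof.* Call a quantity *negligible* if it is $\lesssim L^{-1/3}(|u|^6+\omega^2)$. We show that

$$
\mathcal E=\mathcal E^{(4)}+\Theta\Big(\sum_j|t_j|^6\Big)+\text{negligible}.\tag{15}
$$

This suffices by Lemma 3. Indeed, $\sum_j|t_j|^6\ge2\sum_b|u_b|^6\ge2m^{-2}|u|^6$, and the first inequality is an equality when $\bar t=0$. Put $x=|\bar t|+|w'|$, so that $x\lesssim L^{-1/3}$ and $x\le2\sqrt L\,\omega$.

*The first sum in (7).* Apply Lemma 4(a) to each center. We have

$$
\psi_b(\bar t_b+u_b)+\psi_b(\bar t_b-u_b)-2\psi_b(u_b)\lesssim L^{-1}|\bar t|^2(|u|^2+|\bar t|^2),
$$

which is negligible. The $O$-terms of Lemma 4(a) add up to a quantity

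$$
\lesssim(|u|^2+|\bar t|^2+|w'|)\,(|w'|^2+L^{-2}|u|^4).
$$

Each of the six products is negligible. For the last one, use $2|w'||u|^4\le\omega^2+|u|^8$.

*The second sum in (7).* Fix $a$ and $\xi$. By (6) and Cauchy–Schwarz,

$$
Z_a^{(2)}\lesssim|u|^2+|\bar t|+\sum_jD_{a,b(j)}^{-s}|w_j|\le|u|^2+|\bar t|+\sqrt{V_a}\,|w|.
$$

We claim that $Z_a-Z_a^{(2)}\lesssim|u|^4+(|u|+x)x$. The background centers contribute $O(|w|^2)$ in total, which is within this bound.

For the pair at an active site $b$, let $f(t,w)$ denote $q_{a,\xi}^{-s}-D_{ab}^{-s}$, and let $w_b^*$ be the common value of $w^*_j$. The pair contributes to $Z_a$ the amount

$$
f(u_b,w_b^*)+f(-u_b,w_b^*)+\nabla f(0)\cdot(2\bar t_b,\,w'_++w'_-)+O\big((|u|+|w^*|+x)x\big).
$$

The sum of the first two terms is even in $u_b$. It therefore differs from its part of weight two by $O(|u|^4+|w^*|^2)$. This proves the claim.

Since $V_a\ge cL$, we obtain

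$$
\frac{Z_a^{(2)}}{\sqrt{V_a}}\lesssim X:=L^{-1/2}|u|^2+\omega,\qquad
\frac{Z_a-Z_a^{(2)}}{\sqrt{V_a}}\lesssim Y:=L^{-1/2}|u|^4+(|u|+x)\omega.
$$

Note that $Y\lesssim X\lesssim L^{-1/3}$. Expanding $\phi$ gives

$$
\begin{aligned}
V_a\phi(Z_a/V_a)-\frac\alpha{2V_a}(Z_a^{(2)})^2&\lesssim XY+X^3\\
&\lesssim L^{-1}|u|^6+L^{-1/2}|u|^3\omega+L^{-1/2}|u|^2x\omega+(|u|+x)\omega^2.
\end{aligned}
$$

The second term is at most $L^{-1/2}(|u|^6+\omega^2)$, and the third is at most $2|u|^2\omega^2$. So all four are negligible, and (15) follows. ∎

It remains to remove the weights and the additive terms $H-|\xi|^2$, without introducing any error.

**Lemma 7 (Realization by distinct points).** In polynomial time one can construct a set $\mathcal X$ with tame coordinates, in a space that contains an isometric copy $\mathbb V$ of $\mathbb R^N\times\mathbb R^{2m}$, and a positive integer $W\le m^{O(1)}$, such that:

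(a) Centers $\mu$ in $\mathbb V$, with their best memberships, have cost $2WV_1^{-\alpha}F(\mu)$.

(b) The centers $\mu^0$ define a rational fixed point.

(c) Every optimal clustering has all its centers in $\mathbb V$.

*Proof.* By Lagrange's four-square theorem, a positive tame number is the squared norm of a tame vector in $\mathbb Q^4$, with the same denominator. Such a vector can be found by exhaustive search. Apply this to $\lambda^2$, and embed $\mathbb R^N$ in $\mathbb R^{4N}$ by sending $p_a$ to this vector, placed in the $a$-th group of four coordinates.

The weights $(V_a/V_1)^\alpha\mathcal D_a(\xi)$ form a tame array, since the first factor is $1$ or $r^\alpha$. Let $W$ be a multiple of their common denominator. For each atom $(a,\xi)$, create $W(V_a/V_1)^\alpha\mathcal D_a(\xi)$ pairs of *twins*
$$(p_a,\xi,\pm h),\qquad|h|^2=H-|\xi|^2,$$
where $h$ is a tame vector in four new coordinates private to that pair.

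The squared distance from either twin to $y\in\mathbb V$ is $q_{a,\xi}(y)$, so (a) follows from (2).

At $\mu^0$, a point of site $a$ has membership $D_{ab}^{-s}/V_a$ in a center at $o_b$. In the centroid formula (1), site $a$ thus receives total weight proportional to $D_{ab}^{-s-1}$. The mean of its points is $p_a$, so (b) follows from (3).

For (c), consider an optimal clustering. Distinct data points are at distance at least $\sqrt2h_0$. Hence at least $n-k$ points are at distance at least $h_0/2$ from every center. Take $W>k$. These points have positive membership in every cluster, so by (1) all centers lie in the convex hull of $\mathcal X$. By (1) again,

$$
\Omega_j:=\sum_i\mathsf U_{ij}^\alpha\ge(n-k)\,k^{-\alpha}\Big(\frac{h_0}{2\operatorname{diam}\mathcal X}\Big)^{2s\alpha}.
$$

Both $k$ and the diameter are $m^{O(1)}$, uniformly in $W$. So some $W\le m^{O(1)}$ ensures $\Omega_j\ge\Omega$ for all $j$, where $\Omega$ is any prescribed constant.

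Fix a pair of twins, indexed by $\pm$, and let $y_j=\mu_j\cdot h/|h|$. No other data point has a component along $h$, so

$$
y_j=|h|\,(\mathsf U_{+j}^\alpha-\mathsf U_{-j}^\alpha)/\Omega_j.\tag{16}
$$

Let $\bar y=\max_j|y_j|$. Then $\bar y\le1/\Omega\le h_0/2$, so both twins are at distance at least $h_0/2$ from every center. Their squared distances to any one center differ by at most $4\bar y$. Formula (1) gives $|\log(\mathsf U_{+j}/\mathsf U_{-j})|\le C\bar y$, and hence $|\mathsf U_{+j}^\alpha-\mathsf U_{-j}^\alpha|\le C\bar y$.

By (16), $\bar y\le C\bar y/\Omega$, which forces $\bar y=0$ once $\Omega>C$. This holds for every pair of twins. Since the centers lie in the convex hull of $\mathcal X$, they lie in $\mathbb V$. ∎

#### 4.1.4 Proof of Theorem 2

Take the set from Lemma 7 and multiply it by the common denominator of its coordinates. Let $\mathcal P^0$ be the fixed point defined by $\mu^0$. Its cost $T$ is a rational multiple of $V_1^{-\alpha}$, so $T^\nu$ is rational. Its centers are repeated, and by (5) they are at distance at least $1$ from the data.

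For centers in $\mathbb V$, the cost minus $T$ equals $\mathcal E$ times a fixed positive factor between $m^{-O(1)}$ and $m^{O(1)}$. By Lemma 7(c), an optimal clustering has centers in $\mathbb V$, and it has $\mathcal E\le0$. By Lemmas 5 and 6,

$$
0\ge\mathcal E\ge-\eta\theta|u|^4+cm^{-2}(|u|^6+\omega^2).
$$

It follows that $|u|^2\le m^{O(1)}\theta$, that $\omega^2\le m^{O(1)}\theta^3$, and that $\mathcal E\ge-m^{O(1)}\theta^3$. Since $\theta\le m^{O(1)}$, this proves (d) and the upper bound in (c). Part (a) is the case $\theta=0$ of (d), because the centers $\mu^0$ determine their best memberships.

If $\theta>0$, choose a unit vector $u^0$ with $P(u^0)=-\theta$. Take $u=xu^0$, $\bar t=0$ and $w=w^*(u)$. By (14),
$$\mathcal E\le-\eta\theta x^4+Cx^6.$$
This is negative for all small $x>0$. The best memberships depend continuously on the centers near $\mu^0$, so (b) follows. The choice $x^2=\eta\theta/(2C)\lesssim L^{-3}$ lies in the range of Lemma 6 and gives the lower bound in (c). ∎

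### 4.2 Proof of Theorem 1

For membership in $\exists\mathbb R$, write $\mathsf U_{ij}=y_{ij}^\nu$ with $y_{ij}\ge0$. The cost becomes a polynomial of fixed degree in $y$ and $\mu$. The threshold, the cost of a given rational clustering, and distinctness of the centers are all expressed by polynomial equations and inequalities.

For hardness, take a system as in Fact 1. Enforce each range $x\in[1/2,2]$ by the equation $2x^2-5x+2+v^2=0$, with a new variable $v$. Replace each equation $xy=1$ by $v=x+y$ and $v^2-x^2-y^2=2$, again with a new $v$. Add dummy variables, each constrained to be zero, until the number $\ell$ of variables is large and there are at most $2\ell$ equations. The result is a square system that is solvable exactly when the original system is.

Apply Lemma 1 with $R=5\ell$. If the system is solvable, then $\theta(P)>0$. Conversely, let $\theta(P)>0$. By Lemma 1(c), the sum of the squares of the equations has minimum at most $\ell\epsilon^2$ on $[-5,5]^\ell$. For large $\ell$, Fact 2 shows that a positive minimum is at least $2^{-2^{4\ell}}$, which exceeds $\ell\epsilon^2$. So the system is solvable.

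Now apply Theorem 2. If the system is solvable, then $\mathcal P^0$ is not a local minimum, and $\mathsf{OPT}<T$. A small perturbation of a clustering of cost less than $T$ makes its centers distinct. All four problems therefore have the answer yes.

Otherwise, $\mathcal P^0$ is, up to relabeling, the only clustering of cost at most $T$, and it has repeated centers. All four problems then have the answer no. ∎

### 4.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* In the preceding reduction, $R=\Theta(m)$ and $n\le m^{O(1)}$. Lemma 1(a) gives $\theta\le2^{-2^{\Omega(m)}}$. By Theorem 2(d), optimal centers are within $2^{-2^{\Omega(m)}}$ of those of $\mathcal P^0$. The latter are at distance at least $1$ from the data, so (1) transfers this bound to the memberships. Passing to similarities loses a factor of at most $3k$. This proves the first statement.

Consequently, answers computed from $\mathcal P^0$ form a valid $2^{n^c}$-bit oracle for an optimal clustering. They can be produced in polynomial time, which proves (a).

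For (b), take a yes-instance of the reduction. Theorem 2(c) gives $T-\mathsf{OPT}\le2^{-2^{\Omega(m)}}$. For integer $\alpha$, a rational clustering written with $b$ bits has a rational cost of bit length $(b+n)^{O(1)}$. If this cost is less than $T$, it is less by at least $2^{-(b+n)^{O(1)}}$. Hence $b\ge2^{\Omega(m)}$. ∎

*Proof of Corollary 4.* Encode the NP-complete problem of positive 1-in-3 satisfiability by the equations $x_a^2=x_a$ and $x_a+x_b+x_{b'}=1$. Pad with dummy variables as before, and apply Lemma 1 with $R=0$.

A point satisfying all equations with error at most $1/40$ rounds to an exact solution. So $\theta=0$ for unsatisfiable instances, and $\theta\ge m^{-O(1)}$ for satisfiable ones. By Theorem 2, $\mathsf{OPT}=T$ in the first case and $\mathsf{OPT}\le T-m^{-O(1)}$ in the second, with $T\le m^{O(1)}$. The two cases are separated by a rational threshold inside the gap, and also by a $(1+m^{-O(1)})$-approximation. ∎

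## 5 Conclusion and Outlook

We showed that fuzzy $k$-means is $\exists\mathbb R$-complete for every rational fuzzifier. Unless $\mathrm{NP}=\exists\mathbb R$, relaxing the memberships thus makes exact optimization strictly harder than it is for $k$-means. The difficulty persists when an expert describes the optimal clustering to exponentially many bits, which supports the choice of approximate recovery as the goal in [11]. Several questions remain.

- Our instances have growing dimension. Does $\exists\mathbb R$-hardness hold in a fixed dimension?
- When repeated centers are allowed, we place the non-strict question "$\mathsf{OPT}\le T$?" only between NP-hard and $\exists\mathbb R$. Is it also complete?
- Our result on fixed points concerns recognizing a local minimum. How hard is it to find one?

## Appendix A: Proof of Lemma 1

Add variables $z_0,\dots,z_R$ with the equations $4z_0=1$ and $z_{i+1}=z_i^2$. Then give every variable $x$ a partner $x'$, with the equation $x^2+x'^2=16$. There are now $m$ variables. To the variable $x_a$ assign a block $u_a$, and put

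$$
X_a=u_{a1}^2,\qquad Y_a=u_{a1}u_{a2},\qquad Z_a=u_{a2}^2.
$$

Turn each equation into a quadratic form by replacing $1,x_a,x_a^2$ with $X_1,Y_a,Z_a$. Add the forms $X_a-X_1$. Call the resulting $O(m)$ forms $f_i$, let $\star$ be the index of $z_R$, and define

$$
P=10^8\sum_if_i^2-Y_\star^2.
$$

This is a block quartic with integer coefficients of size $O(m)$.

A solution of the square system extends to the new variables. Taking $u_a=(1,x_a)$ gives $P(u)=-\epsilon^2$ and $|u|^2\le17m$. This proves (b).

Now suppose that $P(u)<0$, and let $e=\max_i|f_i(u)|$. Then $e<10^{-4}|Y_\star|$. We have $X_a\le X_1+e$ and $Z_a\le16X_1+e$, so $|Y_a|\le9X_1+e$. This forces $X_1>0$. Rescale $u$ so that $X_1=1$. Then $e<10^{-3}$, and $Y_a^2=X_aZ_a$ gives

$$
|Y_a|\le5,\qquad|Y_a^2-Z_a|\le17e.
$$

Let $y_i$ be the value of $Y$ on the block of $z_i$. Then $|y_0|\le\frac14+e$ and $|y_{i+1}|\le y_i^2+18e$. By induction, $|y_i|\le4^{-2^i}+72e$, because $36e+(72e)^2+18e\le72e$. In particular $|Y_\star|\le\epsilon+0.0072|Y_\star|$, so $|Y_\star|\le2\epsilon$.

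Hence $P(u)\ge-4\epsilon^2\ge-4\epsilon^2|u|^4$, which proves (a). The values $x_a=Y_a$ satisfy each original equation with error at most $171e\le\epsilon/10$, which proves (c). ∎

## Appendix B: Proof of Lemma 2

We construct a law that satisfies (a), (b) and

$$
\mathbb E(\xi\cdot t)^{2l}<\gamma_l\qquad(l\ge3,\ |t|=1),\tag{17}
$$

and then deduce (c).

**A rotation-invariant law.** For such a law, $\mathbb E(\xi\cdot t)^{2l}=\mathbb E|\xi|^{2l}\,(1/2)_l/l!$ when $|t|=1$. Put $b_l=l!/(s+1)_l$. We need $\mathbb E|\xi|^{2l}=b_l$ for $l=1,2$, and $\mathbb E|\xi|^{2l}<b_l$ for $l\ge3$.

Let $x_\pm=2/(s+2)\pm\varepsilon$. Give the circle $|\xi|^2=x_\pm$ mass $b_1/(2x_\pm)$, and put the remaining mass at the origin. As $\varepsilon\to0$, the total mass of the circles tends to $(s+2)/(2s+2)<1$. So for small $\varepsilon>0$ the origin has positive mass and $x_+<3/(s+3)$.

The first two moments of $|\xi|^2$ are $b_1$ and $b_2$. For $l\ge3$ we have $\mathbb E|\xi|^{2l}\le b_2x_+^{l-2}<b_l$, because $b_{l+1}/b_l\ge3/(s+3)$ for $l\ge2$. A polynomial of degree at most $4$ that vanishes on both circles and at the origin is zero. Hence the Gram matrix of the even monomials of degree at most $4$ is invertible.

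**Discretization.** Approximate this law weakly by symmetric laws with rational probabilities and finite rational support in the disc $|\xi|^2\le3/(s+3)$. Their Gram matrices converge, so (b) eventually holds. Reweighting by rational even densities that tend uniformly to $1$ restores (a) exactly.

The numbers $\gamma_l$ decay only polynomially. Thus (17) holds for all $l$ beyond a fixed index, just by the bound on the support. The finitely many remaining inequalities hold for a sufficiently good approximation, which we take as $\mathcal D_0$.

**Proof of (c).** Let $Y$ have density proportional to $(1-y^2)^{s-1/2}$ on $[-1,1]$, so that $\mathbb EY^{2l}=\gamma_l$. The Gegenbauer polynomials $C_j^{(s)}$ are orthogonal for this density, and their generating function is
$$\sum_jC_j^{(s)}(y)x^j=(1+x^2-2xy)^{-s}.$$
Hence $\mathbb E(1+x^2-2xY)^{-s}=1$ for $0\le x<1$. Replacing $x$ by $1/x$ shows that this expectation is $x^{-2s}$ for $x>1$.

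Expand this expectation, and the one defining $\Psi^0$, by the binomial series. For $x\ne1$ and $|t|\le x$ we get

$$
\Psi^0(t,x)=1-\min(1,x^{-2s})+\sum_{l\ge1}\frac{4^l(s)_{2l}}{(2l)!}\cdot\frac{\gamma_lx^{2l}-\mathbb E(\xi\cdot t)^{2l}}{(1+x^2)^{s+2l}}.
$$

Every summand is nonnegative. By (17) and compactness of the unit circle, the summand with $l=3$ is at least $cx^6(1+x^2)^{-s-6}$. Together with the term $1-\min(1,x^{-2s})$, this gives $\Psi^0\ge c\min(1,x^6)$. The case $x=1$ follows by continuity.

When $x=|t|<1$, the summands with $l=1,2$ vanish. The series then begins with a positive multiple of $\gamma_3|t|^6-\mathbb E(\xi\cdot t)^6$, which is positive definite by (17). ∎
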